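# Understanding How Often a Curriculum Must Be Re-ranked under Concave Conjugacy Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curriculum learning (CL) ranks the training samples once, while self-paced learning (SPL) re-ranks them as the model improves. How much of this feedback an ordering needs in order to be useful has remained unknown. This paper answers the question for online linear classification of $n$ Gaussian samples in high dimension $d$. With $L=\ln(n/d)$, we prove that the least expected number of mistakes attainable with $r=O(L/\ln L)$ rankings is, up to constant factors,
$$d\,r\,\ln\Big(1+\frac{(n/d)^{2/r}}{L}\Big).$$
This law has a sharp threshold at $r_*=2L/\ln L$ rankings. Below the threshold, no ordering improves on the $\Theta(dL)$ mistakes of random shuffling by more than a constant factor. Above it, the optimum falls to $dL^{r_*/r+o(1)}$, and a simple easy-to-hard scheme attains it. For a single ranking we prove more: even with unlimited computation on the unlabeled samples, it saves only a vanishing fraction of the mistakes of shuffling. The key tool is a volume bound derived from the concave conjugate of the latent SPL objective.

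## 1 Introduction

Curriculum learning [3] and self-paced learning [12] both present easy samples before hard ones. They differ in who decides what is easy. In CL the ranking is fixed in advance, by hand or by a pretrained teacher [20]. In SPL the learner repeatedly re-ranks the samples with its current model. Self-paced curriculum learning (SPCL) [11] combines the two. These regimes are widely used, yet large experiments have found that a curriculum often does no better than a random order [21].

Several lines of theory address why they can work. Meng et al. [15] identified a latent objective minimized by SPL, and Liu et al. [14] showed that it is the concave conjugate of the negated self-paced regularizer. Advantages of curricula have been proved for particular training algorithms and tasks [1, 17, 20]. The value of the order itself is isolated by the self-directed model of Goldman and Sloan [9], in which the learner chooses the order and pays for each wrong prediction. Fixed and adaptive orders have been separated in this model on specially constructed classes [2, 4]. Closest to this paper, Diakonikolas, Kontonis, Tzamos and Zarifis [5] studied linear classifiers on spherical data. They showed that a random order costs about $d\log n$ mistakes, whereas an easy-first learner that re-ranks after every mistake makes $O(d\log\log n)$.

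However, these results do not say where the gain comes from. The latent objective describes what SPL optimizes, but not what it gains over shuffling. The separation in [5] compares a random order with a fully adaptive one. It leaves open whether one well-designed ranking, or a few updates of it, would do equally well, and this is exactly the difference between CL and SPL.

This paper makes three contributions to the question. Firstly, we determine the optimal number of mistakes as a function of the number of rankings, and locate the threshold $2L/\ln L$. The lower bound holds for all learners, with no limit on computation. Secondly, we give a polynomial-time self-paced scheme that matches it. Thirdly, we prove that a predefined curriculum is asymptotically no better than shuffling, even in the leading constant. We also show that a curriculum designed by an imperfect teacher gains at most a constant factor over starting from the teacher's model and shuffling. All results concern noiseless labels, Gaussian samples and $\ln n\le d^{1/6}$, which includes every polynomial sample size.

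Section 2 collects the tools. Section 3 states the main law and develops the conjugate theory behind its lower bound. Section 4 designs the optimal pace, and Section 5 treats predefined curricula. The longer proofs are in the appendices.

## 2 Related contents on conjugacy and concentration

The letters $c,C$ denote positive absolute constants that may change from line to line. A numerical subscript fixes such a constant, and a subscript $\gamma$ or $\kappa$ shows dependence on that parameter. The standard normal tail is $\bar\Phi$. The volume radius $\operatorname{vr}(E)$ of a set $E\subset\mathbb R^d$ is the radius of a ball with the same volume.

**Assumption 1.** Throughout, $\ln n\le d^{1/6}$, and $L=\ln(n/d)$ exceeds a large constant, which may depend on the fixed parameters of a statement. In particular, $d$ is large.

### 2.1 Conjugate

**Definition 1 (Concave Conjugate).** The conjugate of a concave function $F$ is $F^*(p)=\inf_w\{\langle p,w\rangle-F(w)\}$.

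**Property 1 (Duality of Subdifferential [18]).** If $F$ is concave and differentiable on $\mathbb R^d$, then $\nabla F(w)=p$ if and only if $w\in\partial F^*(p)$. In particular, the set of such $w$ is convex.

**Property 2 (Linear SP-regularizer [14]).** The regularizer $\lambda(1-v)^2/2$ has the latent objective
$$F_\lambda(l)=\min_{v\in[0,1]}\{vl+\lambda(1-v)^2/2\}.$$
This function is concave. Its derivative is the sample weight $1-l/\lambda$, clipped to $[0,1]$.

### 2.2 Log-concave measures

**Property 3 (Log-concavity and Concentration [13, 16]).** Let $\pi$ be a nondegenerate Gaussian measure with covariance at most $s^2I$, conditioned on a convex set of positive volume.

1. For every $x$ and $\delta>0$, the function $u\mapsto\pi(u\le\langle w,x\rangle<u+\delta)$ is log-concave.
2. If $f$ is $\Lambda$-Lipschitz, then $\mathbb E_\pi e^{a(f-\mathbb E_\pi f)}\le e^{a^2\Lambda^2s^2/2}$ for all real $a$.

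The second statement also holds, with $s=C$, for the uniform measure on any product of spheres of radius $\sqrt d$ in $\mathbb R^d$.

### 2.3 Random samples

**Property 4 (Leave-one-out [19]).** Let i.i.d. samples in $\mathbb R^d$ be labeled by a halfspace through the origin. The maximum-margin halfspace through the origin, trained on the first $i-1$ samples, errs on the $i$-th with probability at most $d/i$.

**Property 5 (Regular Pool).** Let $x_1,\dots,x_n$ be independent and uniform on the sphere of radius $\sqrt d$. With probability at least $1-1/n$:

- **(P1)** $\|\sum_iv_ix_i\|\le C\sqrt L\,(d+\sum_i|v_i|)$ for all $v\in[-1,1]^n$;
- **(P2)** $\det\sum_{i\in J}x_ix_i^T\ge(c|J|)^d$ for all index sets with $|J|\ge2d$;
- **(P3)** $|\langle x_i,x_j\rangle|\le d^{3/4}$ for all $i\ne j$.

Such a pool is called *regular*. The proof is in Appendix A.

## 3 Concave conjugate theory for staged curricula

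### 3.1 Staged regime

The learner sees a pool $x_1,\dots,x_n$ of independent standard Gaussian vectors in $\mathbb R^d$. The hidden labels are $y_i=\operatorname{sign}\langle w,x_i\rangle$, where the target $w$ is independent of the pool. The lengths of the $x_i$ carry no information about the labels, so in the lower bounds we rescale them to $\sqrt d$.

**Definition 2 ($r$-stage Curriculum).** At the start of a stage, the learner ranks the remaining samples, using the pool, the labels seen so far and its own randomness. It then takes the samples in that order, and for each one it predicts the label and then sees it. It may update its predictor after every label and may end the stage at any moment. All samples must be processed within $r$ stages.

Thus $r=1$ is a predefined curriculum, larger values of $r$ are self-paced regimes, and $r=n$ is self-directed learning.

Let $M_r$ be the least expected number of mistakes of an $r$-stage curriculum when $w\sim N(0,I/d)$. Let $M_{\rm shuf}$ be the corresponding optimum for the random order $x_1,\dots,x_n$. Property 4 gives
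$$M_r\le M_1\le M_{\rm shuf}\le d(L+1).$$

### 3.2 The pace–mistake law

Put
$$\Gamma(r)=d\,r\,\ln\Big(1+\frac{e^{2L/r}}L\Big),\qquad r_*=\frac{2L}{\ln L}.$$

**Theorem 1 (Pace–Mistake Law).** Fix $\gamma\ge2$. For all $1\le r\le\gamma L/\ln L$,
$$c_\gamma\Gamma(r)\le M_r\le C_\gamma\Gamma(r).$$
The upper bound is attained in polynomial time, for every fixed target.

Substituting $r=\lceil\beta r_*\rceil$ gives the following.

**Corollary 2 (Threshold).** Fix $\beta>0$ and let $r=\lceil\beta r_*\rceil$. Up to factors depending only on $\beta$,
$$M_r\asymp\begin{cases}dL,&\beta<1,\\ dL^{1/\beta}/\ln L,&\beta\ge1.\end{cases}$$

For example, $0.99\,r_*$ rankings leave the rate of shuffling unchanged, while $2r_*$ rankings reduce $dL$ to less than $d\sqrt L$.

### 3.3 Volume theory of the latent objective

An easy-to-hard order helps when the presented samples form a steep front beside the decision boundary, with many samples just outside it and few across it. Mistakes are then rare, and each one is highly informative. The next theorem shows that a fixed set of samples forms a steep front only for a small set of targets. Its proof is a gradient-map argument in the manner of Alexandrov.

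**Theorem 3 (Conjugate Volume Bound).** Fix a regular pool, an index set $S$, signs $\xi_i$, a number $u$ and an age parameter $\lambda>0$. Put $l_i(w)=\xi_i\langle w,x_i\rangle-u$ and
$$N_-(w)=\#\{i\in S:l_i<0\},\qquad N_0(w)=\#\{i\in S:0\le l_i<\lambda\}.$$
Then
$$\operatorname{vr}\{w:N_0(w)\ge\max(2d,N_-(w)/4)\}\le C\lambda\sqrt L .$$

*Proof.* Consider the latent objective $F(w)=\sum_{i\in S}F_\lambda(l_i(w))$. By Property 2, outside finitely many hyperplanes,
$$\nabla F=\sum_{i\in S}v_i\xi_ix_i,\qquad \nabla^2F=-\frac1\lambda\sum_{i\in S:\ 0<l_i<\lambda}x_ix_i^T,$$
where the $v_i$ are the self-paced weights.

For $k\ge2d$, let $E_k$ be the set of $w$ off these hyperplanes with $N_0=k$ and $N_-\le4k$. On $E_k$, (P1) gives $\|\nabla F\|\le Ck\sqrt L$, and (P2) gives $|\det\nabla^2F|\ge(ck/\lambda)^d$.

A point $w\in E_k$ is isolated in the convex set $\partial F^*(\nabla F(w))$, so it is the only element of that set. Hence $\nabla F$ is injective on $E_k$, and a change of variables gives
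$$\frac{ck}\lambda\operatorname{vr}(E_k)\le Ck\sqrt L.$$
There are at most $n\le2^d$ values of $k$, so taking their union at most doubles the bound. ∎

### 3.4 On the number of stages

The factor $\sqrt L$ in Theorem 3 is what one ranking can buy. A stage with $O(d)$ mistakes can shrink the uncertainty about $w$ by this factor, and every further constant factor costs $\Omega(d)$ more mistakes. We state the result for a general Gaussian prior, which is needed in Section 5.

**Theorem 4 (Pace Inequality).** Fix $\kappa\in(0,1]$. Let $w\sim N(w_0,\theta^2I/d)$, where $\|w_0\|\le1$ and $d/n\le\theta\le1$ are fixed and known to the learner. For any $r$-stage curriculum, the number $M$ of mistakes satisfies, with probability at least $1/2$,
$$\ln\frac{n\theta}d\le\frac12\ln L+\frac r2\ln\Big(L^\kappa+\frac{LM}{rd}\Big)+C_\kappa\Big(r+\frac Md\Big).\tag{1}$$

The proof is in Appendix B.

*Proof of the lower bound in Theorem 1.* Apply (1) with $w_0=0$, $\theta=1$ and $\kappa=1/\gamma$, and write $m=M/(rd)$.

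If $r\le\ln L$, then (1) gives $L\le C_\gamma(\ln^2L+M/d)$. Hence $M\ge c_\gamma dL$, and $\Gamma(r)\le2dL$.

If $r>\ln L$, dividing (1) by $r$ and exponentiating gives
$$e^{2L/r}\le C_\gamma(L^\kappa+Lm)e^{C_\gamma m}.$$
The left side is at least $L^{2\kappa}$. So for $m\le1$ the term $L^\kappa$ can be absorbed, and $e^{2L/r}/L\le C_\gamma m$. For $m>1$ we get $e^{2L/r}/L\le e^{C_\gamma m}$. In both cases $\Gamma(r)\le C_\gamma M$, on an event of probability at least $1/2$. ∎

## 4 A method for designing an optimal pace

One stage of the method is SPL with hard weights, where a sample is easy if the current model is confident about it. The stage takes a unit vector $\hat w$, a fresh batch of $N$ samples and a mistake budget $D$.

1. Rank the batch by decreasing $|\langle\hat w,x\rangle|$.
2. Predict with $\hat w$ in this order until $D$ mistakes have occurred. If the batch runs out first, keep $\hat w$ and end the stage.
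3. Let $\bar x$ be the average of $yx$ over the $D$ mistakes. Replace $\hat w$ by the normalization of $\hat w-\langle\hat w,\bar x\rangle\bar x/\|\bar x\|^2$.

For $D=1$ this is the step used in [5], with the update of Dunagan and Vempala [6]. Averaging many mistakes lets a single ranking make much more progress.

**Theorem 5 (One Stage).** Let $\varphi\le\pi/4$ be the angle between $\hat w$ and $w$, and let $\varphi'$ be the angle after the stage. Then $\varphi'\le\varphi$. Suppose further that $D\le d$ and that the *level* $\ell=\ln(N\tan\varphi/d)$ exceeds a large absolute constant. Then, with probability at least $1-Ce^{-cD}$,
$$\tan^2\varphi'\le\frac{7d}{D\ell}\tan^2\varphi .$$

The whole regime has a parameter $m\in[1/L,1]$. Put $N=\lfloor n/2r\rfloor$ and $A=14e^2$, and take disjoint batches from the second half of the pool.

1. In the first stage, read $100d$ labels of the first batch and let $\hat w$ be the direction of the sum of their $yx$. Put $\ell_0=\ln(N/d)$.
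2. For $j=0,1,\dots$, run a stage with budget $D_j=\lceil d\max(m,A/\ell_j)\rceil$, and put
$$\ell_{j+1}=\ell_j-1-\tfrac12\ln\max(1,m\ell_j/A).$$
Stop after $r-2$ such stages, or when the level falls below a large absolute constant $\ell_{\min}$. Call the last level $\ell_f$.
3. In the last stage, take the remaining samples by index. Predict with $\hat w$ up to index $t_0=\lceil Ne^{-\ell_f}\rceil$. After that, use the maximum-margin halfspace trained on all smaller indices.

Appendix C proves Theorem 5 and the upper bound in Theorem 1. The right choice of $m$ is of order $\min(1,e^{2L/r}/L)$.

## 5 Theory for predefined curricula

### 5.1 Curriculum designed from the samples

For $r=1$, Theorem 1 leaves room for a gain by a constant factor. No such gain exists.

**Theorem 6 (Shuffling Is Asymptotically Optimal).** As $L\to\infty$ under Assumption 1,
$$M_1=(1-o(1))\,M_{\rm shuf}.$$

The proof is in Appendix D. At any given accuracy, only $O(d)$ samples near the boundary matter. A ranking selects them in one of $e^{O(d\ln n)}$ ways. The probability that a list of random directions is unusually easy to learn from is far smaller than the reciprocal of this number.

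### 5.2 Curriculum designed by a teacher

In CL by transfer and in SPCL, the ranking also uses prior knowledge. We model this by a teacher with a unit vector $w_0$ and error $\theta$, so that $w\sim N(w_0,\theta^2I/d)$.

**Corollary 7 (Teacher Curriculum).** Suppose $\theta\le1$ and $n\theta/d\ge L^{r+1}$. Every $r$-stage curriculum that uses the teacher makes at least $cd\ln(n\theta/d)$ expected mistakes. A learner that starts from the teacher and shuffles makes at most $d\ln(n\theta/d)+Cd$.

*Proof.* With $\kappa=1$, inequality (1) gives
$$\ln(n\theta/d)\le\tfrac{r+1}2\ln L+C(r+M/d),$$
which implies the first claim. For the second, predict with $w_0$ on the first $\lceil d/\theta\rceil$ samples. Each prediction errs with probability at most $\mathbb E\|w-w_0\|\le\theta$. Then use Property 4. ∎

In this range, the benefit of a teacher's curriculum is accounted for, up to a constant factor, by the teacher's knowledge of the target alone.

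## 6 Conclusion

For Gaussian linear classification, the benefit of an easy-to-hard order comes from re-ranking. A single ranking is asymptotically no better than shuffling, the rate begins to improve at $2L/\ln L$ rankings, and a simple self-paced scheme is optimal up to constants throughout $r=O(L/\ln L)$. The conjugate of the latent objective explains the threshold, since it limits the value of one ranking to a factor $\sqrt L$ in accuracy. This paper does not determine the leading constant for $1<r<r_*$, and it does not treat noisy labels or nonlinear models.

## Appendix A. Proof of Property 5

Each $x_i$ is sub-Gaussian with variance proxy 1. Hence (P3) fails with probability at most $2n^2e^{-\sqrt d/2}$.

For (P1), fix an integer $k\in[d,n]$. The polytope $\{\|v\|_\infty\le1,\|v\|_1\le k\}$ has at most $(2en/k)^k$ vertices, each a signed indicator of $k$ indices. By a $1/2$-net of the sphere, a vertex has $\|\sum v_ix_i\|>2u$ with probability at most $5^de^{-u^2/2k}$. Take $u=Ck\sqrt L$ and a union bound over the vertices and over $k$.

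For (P2), first take Gaussian vectors and $|J|=2d$. The determinant is a product of independent variables $\chi^2_j$ with $d<j\le2d$, and $\mathbb E(\chi_j^2)^{-d/4}\le(C/d)^{d/4}$. By Markov's inequality, it is below $(cd)^d$ with probability at most $(Cc)^{d^2/4}\le e^{-d^2}$. This allows a union bound over the at most $n^{2d}$ sets $J$.

With probability at least $1-ne^{-cd}$, all the Gaussian vectors have squared length at most $2d$. Normalizing them then loses at most a factor $2^d$ in the determinant. For larger $J$, split off $\lfloor|J|/2d\rfloor$ disjoint sets of size $2d$ and use the superadditivity of $\det^{1/d}$. ∎

## Appendix B. Proof of Theorem 4

The proof compares mistakes with information, as in [10]. It measures information relative to a noisy Gaussian observation of the target, a device familiar from stochastic localization [7].

### B.1 Information at a scale

Fix a regular pool and the learner's randomness. Number the samples in order of presentation, and put $Z_i=\langle w,x_i\rangle$. Let $T_t$ be the sequence of the first $t$ labels. It determines all decisions made before the next label is seen. The targets that produce a given $T_t$ form a convex cone.

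Let $\mathcal R$ be the set of scales $\theta2^{-k}$, $k\ge0$, that are at least $n^{-2}$. For $\rho\in\mathcal R$, put $\tilde w=w+\rho g$, where $g\sim N(0,I/d)$ is independent of $w$. Define
$$\sigma_t(\rho)=-\frac1d\,\mathbb E_g\ln P(T_t\mid\tilde w).$$
This is a nonnegative function of $w$, and $\sigma_0=0$.

Given $\tilde w$, the target is Gaussian with covariance between $\rho^2I/2d$ and $\rho^2I/d$. Let $\pi$ be its law given both $\tilde w$ and $T_t$, so that Property 3 applies to $\pi$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. Bounding the density therefore gives, for any $h>0$ and any set $E$,
$$P(T_t\mid\tilde w)\ge e^{-2hd}\quad\Longrightarrow\quad\pi(E)\le\big(3e^{2h}\operatorname{vr}(E)/\rho\big)^d.\tag{2}$$

If $\sigma_t(\rho)\le h$, the hypothesis of (2) holds with probability at least $1/2$ over $g$, by Markov's inequality. This yields a *transfer rule*. Suppose an event determined by $w$ has $\pi$-probability at most $p$ whenever the hypothesis of (2) holds. Then it occurs together with $\sigma_t(\rho)\le h$ with probability at most $2p$.

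The constant $h$ is chosen in B.4 and depends only on $\kappa$. Let $K$ be the least power of two above $Ce^{2h}\sqrt L$. We take $C$ so large that, at scale $\rho=K\delta$, the right side of (2) is at most $e^{-d}$ for every set of Theorem 3 with $\lambda\le\delta$.

For each fixed choice of its parameters, each of the next four lemmas fails with probability at most $C\exp(-c_\kappa d^{1/3})$. There are at most $n^5$ choices of times, scales and indices. So with probability $1-o(1)$ the lemmas hold simultaneously, and we work on that event. **The constants in their conclusions do not depend on $h$.**

We also use an elementary bound. If a collection of samples has at most $aC^k$ members with $|Z_i|<k\delta$ for every integer $k\ge1$, then
$$\sum_ie^{-Z_i^2/4\rho^2}\le a\sum_{k\ge1}C^ke^{-(k-1)^2\delta^2/4\rho^2}\le a\exp\big(C'(1+\rho^2/\delta^2)\big).\tag{3}$$

### B.2 Four lemmas

**Lemma B.1 (Mistakes Bound Information).** Let $t<t'$, let $\rho\in\mathcal R$, and let $s\in[1,d]$ be an integer. Let $M'$ count the mistakes in steps $(t,t']$, and put $S=\sum_{t<i\le t'}e^{-Z_i^2/4\rho^2}$. Then
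$$\sigma_{t'}(\rho)-\sigma_t(\rho)\le1+\frac1d\min\{CS,\ sM'+Ce^{-s/4}S\}.$$

*Proof.* Put $a_i=\langle\tilde w,x_i\rangle/\rho$. Given $T_t$ and $\tilde w$, define a law $Q$ for the labels in $(t,t']$ step by step:

- If $a_i^2\le s$, give probability $e^{-s}$ to the label opposite to the learner's prediction.
- If $a_i^2>s$, give probability $e^{-a_i^2}$ to the label opposite to $\operatorname{sign}a_i$.

Let $P=P(T_{t'}\mid T_t,\tilde w)$. Since $\mathbb E[Q/P]\le1$, we have $\mathbb E_g[Q/P]\le e^d$ except with probability $e^{-d}$. Jensen's inequality then gives $-\mathbb E_g\ln P\le d-\mathbb E_g\ln Q$.

Step $i$ contributes to $-\ln Q$ at most
$$s\,\mathbf 1\{\text{mistake},\ a_i^2\le s\}+2e^{-s/2}e^{-a_i^2/2}+a_i^2\,\mathbf 1\{y_ia_i<-\sqrt s\}.$$
Given $w$, the variable $y_ia_i$ is $N(z_i,1)$ with $z_i=|Z_i|/\rho$. So the last two terms have mean at most $Ce^{-s/4}e^{-z_i^2/4}$, which proves the second bound. For $s=1$, the first term also has mean at most $Ce^{-z_i^2/4}$, which proves the first bound. ∎

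**Lemma B.2 (Old Labels at Fine Scales).** Let $\rho,K\rho\in\mathcal R$ and suppose $\sigma_t(K\rho)\le h$. Then fewer than $2d$ of the first $t$ samples have $|Z_i|<\rho$, and $\sigma_t(\rho)\le C_0$.

*Proof.* Let $n_k$ count the first $t$ samples with $|Z_i|<k\rho$. Apply Theorem 3 to these samples with $\xi_i=y_i$, $u=k\rho$ and $\lambda=\rho$, for $0\le k\le n$. The samples and signs are fixed by $T_t$. By (2) and the transfer rule,
$$n_{k+1}-n_k<\max(2d,n_k/4).$$
Since $n_0=0$, we get $n_1<2d$ and $n_k\le2^{k+1}d$ for all $k$. Now apply (3) and the first bound of Lemma B.1 to the steps $(0,t]$. ∎

The next lemma is the only place where the order must stay fixed within a stage.

**Lemma B.3 (No Steep Front Within a Stage).** Suppose a stage starts after step $t$, and $\sigma_t(K\delta)\le h$ with $\delta,K\delta\in\mathcal R$. For a step $t'$ of this stage, let $N(u)$ count the steps $i\in(t,t']$ with $|Z_i|<u$. Then
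$$N(k\delta)\le C_2^k\,(N(\delta)+d)\quad\text{for all integers }k\ge1,\tag{4}$$
$$N(\delta)\ge C_3d\quad\Longrightarrow\quad N(2\delta)\ge(1+c_3)N(\delta).\tag{5}$$
Here $C_2\ge2$, and $C_3$ is an integer.

*Proof.* Work under the law $\pi$ at scale $K\delta$, and assume the hypothesis of (2). Let $\mathcal A$ be the set of the first $t'-t$ samples in the ranking of this stage. It is fixed by $T_t$. For an interval $I$, let $N[I]$ count the $i\in\mathcal A$ with $Z_i\in I$.

*Expected counts.* Take adjacent intervals $I=[u-\delta/3,u)$ and $I'=[u,u+\delta/3)$. Put
$$S=\{i\in\mathcal A:\pi(Z_i\in I')>2\pi(Z_i\in I)\}.$$
For $i\in S$, Property 3 shows that the probabilities of successive intervals to the left decrease by factors of at least 2. Hence $\pi(Z_i<u)\le\pi(Z_i\in I')$.

Apply Theorem 3 to $S$ with $\xi_i=1$ and $\lambda=\delta/3$. We have just shown that $\mathbb E_\pi N_-\le\mathbb E_\pi N_0$. By (2),
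$$\mathbb E_\pi N_0\le2d+\tfrac14\mathbb E_\pi N_-+ne^{-d},$$
so $\mathbb E_\pi N_0\le3d$. Thus $\nu(I)=\mathbb E_\pi N[I]+3d$ satisfies $\nu(I')\le2\nu(I)$. Reversing signs gives $\nu(I)\le2\nu(I')$.

*Concentration.* For an interval $I$ of length $\delta/3$, let $I^+$ be its union with its two neighbors, and put
$$G_I=d+\sum_{i\in\mathcal A}\exp\big(-3L\operatorname{dist}(Z_i,I)/\delta\big).$$
Since $ne^{-L}=d$, we have $N[I]+d\le G_I\le N[I^+]+2d$. Hence $c\,\nu(I)\le\mathbb E_\pi G_I\le C\nu(I)$.

By (P1), $\ln G_I$ is $CL^{3/2}/\delta$-Lipschitz in $w$. By Property 3, it is sub-Gaussian with variance proxy
$$CL^3K^2/d\le C_\kappa d^{-1/3}.$$
So $G_I$ is within a factor 2 of its mean, except with probability $2\exp(-c_\kappa d^{1/3})$.

*Actual counts.* Let $I,I'$ now be adjacent cells of the form $[k\delta,(k+1)\delta)$ with $|k|\le n$. Bound $N[I]$ from below using $G$ for the middle third of $I$. Bound $N[I']$ from above using $G$ for the three thirds of $I'$. This gives
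$$N[I']+d\le C(N[I]+d).$$
Iterating outwards from zero gives (4), which is trivial for $k>n$. Using the inequality inwards gives $N(2\delta)-N(\delta)\ge N(\delta)/C-2d$, and hence (5). The transfer rule completes the proof. ∎

**Lemma B.4 (A Flat Front Forces Information).** For every fixed $B\ge1$ there are a negative power of two $\varepsilon$ and an integer $C_B>C_3$ with the following property. Let $N(u)$ count the steps $i\in(t,t']$ with $|Z_i|<u$. If $N(\varepsilon\rho)\ge C_Bd$ and (4) holds with $\delta=\varepsilon\rho$, then $\sigma_{t'}(\rho)\ge B$.

*Proof.* Put $a=\ln(2C_2)/\varepsilon$ and $p=\bar\Phi(a)$, and let
$$J=\{i\in(t,t']:y_i\langle\tilde w,x_i\rangle\le-a\rho\},\qquad J_0=\{i\in J:|Z_i|<\delta\}.$$
Given $w$, an index lies in $J$ with probability $\bar\Phi(a+|Z_i|/\rho)$. The normal tail satisfies
$$\bar\Phi(a+z)\le pe^{-az}\quad(z\ge0),\qquad\bar\Phi(a+\varepsilon)\ge pe^{-\varepsilon(a+2)}\ge cp.$$
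Together with (4), these give $\mathbb E_g|J|\le CpN(\delta)$ and $\mathbb E_g|J_0|\ge cpN(\delta)$, with absolute constants.

By Gebelein's inequality [8], events determined by two jointly Gaussian variables have covariance at most the absolute correlation of those variables. So (P3) gives
$$\operatorname{Var}_g|J_0|\le N(\delta)+d^{-1/4}N(\delta)^2.$$
Take $C_B\ge4/(cp)$. By the inequalities of Chebyshev and Markov, the event
$$\mathcal E=\{|J_0|\ge2d,\ |J|\le C_4|J_0|\}$$
has probability at least $3/4$ over $g$, where $C_4$ is absolute.

Now condition instead on $T_{t'}$ and $\tilde w$, which fixes $J$. For each $I\subset J$ with $|I|=2d$, consider the ellipsoid
$$\Big\{v:\sum_{i\in I}\langle v,x_i\rangle^2\le2d\delta^2\Big\}.$$
By (P2), its volume radius is at most $C\delta$. On $\mathcal E$, the target lies in a fraction at least $\binom{|J_0|}{2d}/\binom{|J|}{2d}\ge(eC_4)^{-2d}$ of these ellipsoids. By averaging, the set of such targets has volume radius at most $C\varepsilon\rho$.

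Choose $\varepsilon\le ce^{-2B}$. By (2), the event $\mathcal E\cap\{P(T_{t'}\mid\tilde w)\ge e^{-2Bd}\}$ has probability at most $e^{-d}$. Outside a set of targets of probability $4e^{-d}$, its probability over $g$ is therefore at most $1/4$. For any remaining target that satisfies the hypotheses, $-\ln P(T_{t'}\mid\tilde w)>2Bd$ with probability at least $1/2$ over $g$. Hence $\sigma_{t'}(\rho)\ge B$. ∎

### B.3 One stage

**Lemma B.5.** Let a stage occupy the steps $(t,t']$ and contain $md$ mistakes. Suppose $\Delta\in\mathcal R$ and $\sigma_t(\rho)\le h$ for all $\rho\le\Delta$ in $\mathcal R$. Put $\delta_0=c_5e^{-C_5m}\Delta/K$, and suppose $\delta_0\ge n^{-2}$. Then
$$\sigma_{t'}(\rho)-\sigma_t(\rho)\le C_1\quad\text{for all }\rho\in\mathcal R\text{ with }\rho\le\min(\Delta,\delta_0/\sqrt m).$$

*Proof.* Lemmas B.2 and B.3 apply at every scale in $\mathcal R$ up to $\Delta/K$. Let $N(u)$ denote the count of Lemma B.3 as the stage proceeds.

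Take a scale $\rho\le\Delta/K$. At the step when $N(\rho)$ reaches $C_3d$, the first bound of Lemma B.1, Lemma B.2, (3) and (4) give $\sigma(\rho)\le C_6$. Put $B=C_6+3$, and take $\varepsilon$ and $C_B$ from Lemma B.4. These are absolute constants.

Suppose $N(\varepsilon\rho)$ reaches $C_Bd$ at a later step of the stage. At that step, $\sigma(\rho)\ge C_6+3$. Call the steps between these two moments the *block* of $\rho$. On this block, (3) and (4) give $S\le Cd$. Choose an absolute $s$ in Lemma B.1 with $Ce^{-s/4}S\le d$. The lemma then shows that the block contains at least $d/s$ mistakes.

Choose an integer $p$ with $(1+c_3)^pC_3>C_B$, and put
$$\rho_q=(\varepsilon2^{-p})^q\Delta/K.$$
At the end of the block of $\rho_q$, applying (5) $p$ times shows that $N(\rho_{q+1})<C_3d$. So the blocks of $\rho_0,\rho_1,\dots$ are disjoint.

Take $q=\lfloor sm\rfloor$, and choose $c_5,C_5$ so that $\rho_{q+1}\ge\delta_0$. The blocks $0,\dots,q$ cannot all be completed, because they would contain more than $md$ mistakes. Hence $\delta_*=\varepsilon\rho_q\ge\delta_0$ satisfies $N(\delta_*)<C_Bd$ at the end of the stage. By (3) and (4), the whole stage has
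$$S\le d\exp\big(C(1+\rho^2/\delta_*^2)\big).$$

If $\rho\le\delta_*$, the first bound of Lemma B.1 proves the claim. Otherwise $m<1$ and $m\rho^2/\delta_*^2\le1$. In that case use the second b of Lemma B.1 with its parameter equal to $\lceil4C(1+\rho^2/\delta_*^2)\rceil$, which is $O(K^2)$ and hence at most $d$. ∎

### B.4 All stages

Let stage $j$ end at step $t_j$ and contain $m_jd$ mistakes, adding empty stages if necessary. Put $k=\lceil2/\kappa\rceil$ and $h=C_0+kC_1$. Then $K\le C_\kappa\sqrt L\le L$.

Put $\Delta_0=\theta$, and let $\Delta_j$ be the largest number of the form $\theta2^{-i}$ not exceeding
$$\Delta_{j-1}\cdot\frac{c_5\sqrt L}{K}\cdot\frac{e^{-C_5m_j}}{\sqrt{L^\kappa+Lm_j}}.$$
By concavity of the logarithm,
$$\ln\frac\theta{\Delta_r}\le\frac r2\ln\Big(L^\kappa+\frac{LM}{rd}\Big)+C_\kappa\Big(r+\frac Md\Big).\tag{6}$$
If $\Delta_r<1/n$, this already gives (1). So assume $\Delta_r\ge1/n$. All scales used below are then at least $n^{-2}$.

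We claim that $\sigma_{t_j}(\rho)\le h$ for all $\rho\le\Delta_j$ in $\mathcal R$. This holds for $j=0$. Assume it for all indices below $j$, and let $\rho\le\Delta_j$. By Lemma B.5, each of the first $j$ stages increases $\sigma(\rho)$ by at most $C_1$. This proves the claim if $j\le k$.

If $j>k$, note that each stage divides $\Delta$ by at least $L^{\kappa/2}$. So $K\rho\le\Delta_{j-k}$, and Lemma B.2 gives $\sigma_{t_{j-k}}(\rho)\le C_0$. The last $k$ stages add at most $kC_1$, which proves the claim.

Finally, Lemma B.2 at $t=n$ shows that fewer than $2d$ samples have $|Z_i|<\Delta_r/K$. On the other hand, $w$ is independent of the pool, and $\|w\|\le3$ with probability $1-o(1)$. A Chernoff bound then shows that at least $2d$ samples have $|Z_i|<Cd/n$, with probability $1-o(1)$. Hence $\Delta_r\le CKd/n$, and (6) gives (1). ∎

## Appendix C. Proofs for Section 4

*Proof of Theorem 5.* Choose coordinates and scale so that $w=e_1$ and $\hat w=e_1\cos\varphi-e_2\sin\varphi$. Write
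$$yx=(\zeta\tan\varphi,\ q+\zeta,\ u),\qquad\zeta\ge0,\quad u\in\mathbb R^{d-2}.$$
Then $\langle\hat w,yx\rangle=-q\sin\varphi$. So the mistakes of the stage are the $D$ samples with the largest positive $q$. A bar denotes an average over these samples.

The update does not decrease $\langle\hat w,w\rangle$, and it decreases $\|\hat w\|^2$ by $\bar q^2\sin^2\varphi/\|\bar x\|^2$. Therefore
$$\tan^2\varphi'\le\big(1-\bar q^2/\|\bar x\|^2\big)\tan^2\varphi,$$
which proves monotonicity.

A sample with $\zeta\le1$ and $q+\zeta\ge\sqrt\ell+1$ has $q\ge\sqrt\ell$. The expected number of such samples is at least $cde^{\ell-(\sqrt\ell+2)^2/2}\ge2d$. So with probability $1-e^{-cd}$, the stage finds $D$ mistakes, all with $q\ge\sqrt\ell$.

Condition on all the values $q$. The $\zeta$ are independent, with densities proportional to $e^{-q\zeta-(1+\tan^2\varphi)\zeta^2/2}$. For the selected samples, they are stochastically dominated by exponential variables of rate $\sqrt\ell$. The vectors $u$ are independent standard Gaussians.

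Thus $\bar\zeta\le2/\sqrt\ell$ and $\|\bar u\|^2\le2d/D$ with probability $1-Ce^{-cD}$. On this event,
$$1-\frac{\bar q^2}{\|\bar x\|^2}\le\frac{2\bar q\bar\zeta+2\bar\zeta^2+\|\bar u\|^2}{\bar q^2}\le\frac4\ell+\frac8{\ell^2}+\frac{2d}{D\ell}\le\frac{7d}{D\ell}.\qquad∎$$

*Proof of the upper bound in Theorem 1.* If $r<L/\ln L$, then $\Gamma(r)\ge dL$ and shuffling suffices. Otherwise, use the regime of Section 4 with a parameter $m\ge L^{2/\gamma-1}$ to be chosen below.

*Accuracy.* The first stage gives an angle at most $\pi/4$ with probability $1-e^{-cd}$. We show by induction that the true level is at most $\ell_j$. If it is already below $\ell_{j+1}$, it stays there by monotonicity. Otherwise it is at least $\ell_j/2$, and Theorem 5 lowers it by at least $\ell_j-\ell_{j+1}$. Since $D_j\ge d/L$, the total failure probability is at most $1/n$, which costs at most one expected mistake.

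*Mistakes.* The levels $\ell_j$ are at least one apart, so $\sum_jD_j\le2rdm+Cd\ln L$. The first $t_0$ samples are independent of $\hat w$ and cost at most $d$ expected mistakes when the accuracy bound holds. By Property 4, the remaining samples cost at most $d\ln(n/t_0)\le d(\ell_f+\ln4r)$. The total is at most
$$Cd\,(rm+\ell_f+\ln L).\tag{7}$$

*Final level.* Suppose all $k=r-2$ middle stages are run. The $i$-th smallest of $\ell_0,\dots,\ell_{k-1}$ is at least $i$. At levels above $L^{1-1/\gamma}$, each decrement is at least $\ln L/(3\gamma)$. So for $i\ge2L^{1-1/\gamma}$, the $i$-th smallest level is at least $i\ln L/(6\gamma)$.

Since $k\ge L/(2\ln L)$ and $k!\ge(k/e)^k$, it follows that $\sum_{j<k}\ln\ell_j\ge k(\ln L-C_\gamma)$. Summing the decrements gives
$$\ell_f\le L-\frac r2\ln(mL)+C'_\gamma r,\tag{8}$$
where $C'_\gamma$ does not depend on $m$.

Choose $m=\min(1,e^{2C'_\gamma}e^{2L/r}/L)$, so that $rdm\le C_\gamma\Gamma(r)$. If $m<1$, the right side of (8) is zero. The schedule must then stop early, with $\ell_f\le\ell_{\min}$. If $m=1$, it either stops early or (8) gives $d\ell_f\le C_\gamma\Gamma(r)$. Finally, $d\ln L\le\Gamma(r)$ in the present range of $r$. So (7) is at most $C_\gamma\Gamma(r)$. ∎

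## Appendix D. Proof of Theorem 6

For a random sign sequence $Y$, let $\operatorname{Err}(Y\mid U)$ be the least expected number of mistakes in predicting its entries in order, given side information $U$. We write $H$ for entropy and $I$ for mutual information.

**Lemma D.1 (Stability).** We have
$$0\le\sqrt{\operatorname{Err}(Y)}-\sqrt{\operatorname{Err}(Y\mid U)}\le\sqrt{I(U;Y)}.$$
If $U$ is the pattern of disagreements between two coupled sequences $Y,Y'$, then
$$\big|\sqrt{\operatorname{Err}(Y)}-\sqrt{\operatorname{Err}(Y')}\big|\le\sqrt{H(U)}.$$
Both statements also hold conditionally.

*Proof.* Let $p$ and $p'$ be the probabilities of $Y_i=1$ given the past, without and with $U$. The numbers $\sqrt{\min(p,1-p)}$ and $\sqrt{\min(p',1-p')}$ have squared difference at most
$$(\sqrt p-\sqrt{p'})^2+(\sqrt{1-p}-\sqrt{1-p'})^2\le\mathrm{KL}(p'\|p).$$
The expected divergences sum to $I(U;Y)$, so Minkowski's inequality gives the first statement. The second follows from $\operatorname{Err}(Y\mid U)=\operatorname{Err}(Y'\mid U)$. ∎

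Deleting an entry is equivalent to replacing it by a constant. So deleting $o(d)$ entries from a sequence of length $O(d)$ changes $\operatorname{Err}$ by $o(d)$.

**Lemma D.2 (Local Universality).** Fix an integer $\alpha\ge3$, and let $d$ be large. There are numbers $G(\rho)$ such that the following holds with probability at least $1-2/n$ over the pool. For every ordering of the pool and every $\rho\le1$ for which $T=\alpha d/\rho$ is an integer at most $n$,
$$\big|\operatorname{Err}(y_1,\dots,y_T\mid\tilde w)-G(\rho)\big|\le d,$$
where $\tilde w=w+\rho g$ as in Appendix B.

*Proof.* Take a regular pool. Given $\tilde w$, we can write
$$y_i=\operatorname{sign}(q_i+\langle\xi,x_i\rangle),\qquad q_i=\frac{\langle\tilde w,x_i\rangle}{\rho\sqrt{1+\rho^2}},$$
where $\xi\sim N(0,I/d)$ is independent of $\tilde w$. Each offset $q_i$ is $N(0,\rho^{-2})$, so its density is at most $\rho$. Predicting $\operatorname{sign}q_i$ errs with probability at most $\rho$. Hence the quantity to be estimated is at most $\alpha d$.

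We choose a small constant $\varepsilon$ and then a large constant $Q$. Below, $o(\cdot)$ refers to $d\to\infty$, uniformly in $\rho$ and the ordering.

*Rounding.* Round each $q_i\in[-1/\varepsilon,1/\varepsilon)$ down to a multiple $b_i$ of $\varepsilon$. For the other indices, replace the label by $\operatorname{sign}q_i$, which amounts to deleting it.

Let $p_\varepsilon(q)$ be the probability that this changes a label with offset $q$. It tends to zero with $\varepsilon$, and it is at most $2\bar\Phi(|q|-1)$. The binary entropy of $p$ is at most $2\sqrt p$. So the pattern of changes has conditional entropy at most
$$2\alpha d\int\sqrt{p_\varepsilon(q)}\,dq.$$
By dominated convergence and Lemma D.1, a small $\varepsilon$ changes $\operatorname{Err}$ by at most $d/4$.

*Equal counts.* Split the $T$ steps into $Q$ blocks whose lengths differ by at most one. In each block, the number of indices with rounded offset $b$ has mean within one of $n_b=(T/Q)\Pr(b_1=b)$. The numbers $n_b$ do not depend on the ordering, and $\sum_bn_b\le2\alpha d/(\varepsilon Q)$.

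By (P3), the joint density of $(\rho q_i,\rho q_j)$ on $[-1/\varepsilon,1/\varepsilon]^2$ is $1+o(1)$ times the product of its marginals. So each count has variance $o(d^2)$. With probability $1-o(1)$, we can therefore delete $o(d)$ entries and leave exactly $n'_b$ entries of offset $b$ in every block. Here $n'_b\le n_b$ is deterministic and does not depend on the ordering. By the second-moment bound, the exceptional event contributes $o(d)$.

*Generic directions.* Fix a sequence of $O(d)$ rounded offsets, and view $\operatorname{Err}$ as a function of the list of directions. At any offset, two directions at angle $\varphi$ give different labels with probability at most $\varphi/\pi$, by Rice's formula along the arc between them.

Two lists at Frobenius distance at most $d^{3/4}$ therefore disagree in $O(d^{3/4})$ labels on average. The pattern of disagreements has entropy $o(d)$, so their values of $\operatorname{Err}$ differ by $o(d)$.

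By Property 3, an independent uniform list lies within distance $d^{3/4}$ of any set of measure at least $1/2$, except with probability $C\exp(-cd^{3/2})$. Apply this to the sets where $\operatorname{Err}$ is at least, and at most, its median. Outside the exceptional event, $\operatorname{Err}$ is within $o(d)$ of its median, and hence of its mean.

There are only $\exp(O(d\ln n))$ choices of an ordered list of distinct pool points and a sequence of offsets. So with probability at least $1-1/n$, the estimate holds for all of them. We may thus average over independent uniform directions, at a cost of $o(d)$.

*Order within blocks.* With independent directions, let $e(b,k)$ be the Bayes error on a fresh sample of offset $b$, given $k$ complete blocks. It depends only on the counts $n'_b$. An entry of offset $b$ in block $k$ has error between $e(b,k)$ and $e(b,k-1)$. By telescoping, the total is within $\sum_bn'_b$ of
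$$G(\rho):=\sum_{k=1}^Q\sum_bn'_b\,e(b,k).$$
A large $Q$ makes this last error at most $d/4$. ∎

*Proof of Theorem 6.* Put $\rho_k=\alpha^{-k}$ and $T_k=\alpha^kd$. Consider the windows $(T_k,T_{k+1}]$ with $T_{k+1}\le n$, of which there are at most $L/\ln\alpha$.

Given $\tilde w$ at scale $\rho_k$, the first $T_k$ steps cost at most $d$ expected mistakes. So on the event of Lemma D.2, every predefined curriculum makes at least $G(\rho_k)-2d$ expected mistakes in window $k$.

For the shuffled order, we show that $\tilde w$ is of little help in this window. By Property 4, the first $T_k$ labels give a direction $\hat w$ whose expected angle to $w$ is at most $\pi\rho_k$. The component of $\tilde w$ orthogonal to $\hat w$ thus has expected length at most $5\rho_k$. Comparing with the density proportional to $e^{-d\|u\|/\rho_k}$ bounds its differential entropy by $(d-1)\ln(C\rho_k/\sqrt d)$. The remaining coordinate has differential entropy at most $C$. Subtracting the entropy of $\rho_kg$ gives
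$$I(\tilde w;w\mid\text{pool},y_1,\dots,y_{T_k})\le Cd+\ln(\sqrt d/\rho_k)\le C'd.$$

By Property 4, shuffling makes at most $d\ln\alpha$ expected mistakes in the window. By Lemma D.1, revealing $\tilde w$ lowers this number by at most $Cd\sqrt{\ln\alpha}$. By Lemma D.2, shuffling therefore makes at most $G(\rho_k)+Cd\sqrt{\ln\alpha}$ expected mistakes there.

The steps outside all windows cost shuffling at most $d+d\ln\alpha$. The exceptional pools contribute at most $d$ per window. Hence
$$0\le M_{\rm shuf}-M_1\le\frac{CdL}{\sqrt{\ln\alpha}}+Cd\ln\alpha .$$
Theorem 1 gives $M_1\ge cdL$. Letting $L\to\infty$ and then $\alpha\to\infty$ completes the proof. ∎
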